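# A Short Convergence Proof for the Nonlinear Proximal Decomposition Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Kyono and Fukushima for their Bregman decomposition method. As in their theorem, we assume that a saddle point exists, the effective domains lie in the closures of the zones, the errors are summable, and the step sizes are suitably small and bounded away from zero. Then the whole primal-dual sequence converges to a saddle point. Everything is deduced from one inequality, and no external convergence result is used. The proof includes the case of a limit on the boundary of the zone, where one step of the original argument is not justified.

**Key Words.** Proximal decomposition, Bregman function, convergence of multipliers, convex programming.

## 1 Introduction

The *proximal point algorithm* (PPA) [12] finds a zero of a maximal monotone operator by solving a sequence of regularized problems. Its nonlinear version [3, 5, 7] regularizes with the D-function of a Bregman function, which can keep the iterates inside a prescribed open set, called the zone.

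We are concerned with a method of this type for the problem

$$\text{(P)}\qquad \min\ f(x)+g(z)\quad\text{s.t.}\quad Ax=z,$$

in which $f$ and $g$ are closed proper convex functions on $\Re^n$ and $\Re^m$, and $A\in\Re^{m\times n}$. Solutions of (P), paired with Lagrange multipliers, are the saddle points of

$$L(x,z,y)=f(x)+g(z)+\langle y,Ax-z\rangle .$$

The *predictor corrector proximal multiplier method* (PCPMM) of Chen and Teboulle [4] predicts a multiplier, takes independent proximal steps in $x$ and $z$, and then corrects the multiplier. Kyono and Fukushima [8] replaced its quadratic proximal terms by D-functions. Their main theorem asserts that the resulting *nonlinear PCPMM* (NPCPMM) converges under assumptions (A1)–(A3) of Section 4. The method was later included in a framework of proximal distances by Sarmiento, Papa Quiroz and Oliveira [13]. We know that work only from its abstract and make no comparison with its proof.

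For the quadratic PCPMM there are short proofs by reduction to known theorems. Becker [1] identifies it with a preconditioned PPA, and Ma [10] with a linearized augmented Lagrangian method. These reductions do not cover zones with a boundary. The standard results on the iterates of the nonlinear PPA assume a solution inside the zone [9, Theorem 3.14] or paramonotonicity [15], and neither need hold here. The difficulty is that, near the boundary, short steps do not imply approximate optimality. Orabona [11] recently overcame it for optimistic multiplicative weights on smooth saddle problems, by a coordinatewise argument for the entropy on simplices.

The proof in [8] combines three proximal inequalities into an estimate with six remainder terms. It then uses a lemma on perturbed monotone sequences, passes to the limit in the proximal inequalities, and compares two accumulation points. The passage to the limit is not justified on the boundary (see Remark 1).

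Our proof uses one inequality with one remainder term, and the errors are absorbed into an exactly monotone quantity. A suitable choice of subsequence gives convergence of the primal iterates at once. Summing the same inequality over the rows and columns of a triangular array then shows that the multipliers approach their own running averages, whose accumulation points are easily seen to be optimal. No distinction between interior and boundary is needed.

Most of the ingredients are known. Lemma 1 is a primal-dual gap inequality of the kind used in [2, 6], and its first half is the usual inexact proximal estimate [7, Lemma 4.1]. The optimality of limits of averages is standard [2, 6, 9], as is the concluding Fejér argument. Using an iterate as the comparison point, in order to pass from averages to the last iterate, is an idea found in Shamir and Zhang [14]. The step for which we know no precedent is the double summation in Proposition 2.

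Section 2 recalls the definitions and Section 3 the algorithm. Section 4 contains the proof, and Section 5 closes with brief comments.

## 2 Preliminaries

Let $S$ be a nonempty open convex subset of a Euclidean space, with closure $\bar S$.

**Definition 1 (D-function)** *For a convex function $h:\bar S\to\Re$ that is differentiable on $S$, put*

$$D_h(u,v)=h(u)-h(v)-\langle\nabla h(v),u-v\rangle,\qquad u\in\bar S,\ v\in S.$$

Convexity gives $D_h\ge0$. Expanding the definition gives the three-point identity of [3]: for $u\in\bar S$ and $v,v'\in S$,

$$\langle\nabla h(v')-\nabla h(v),u-v'\rangle=D_h(u,v)-D_h(u,v')-D_h(v',v).\tag{1}$$

**Definition 2 (Bregman function)** *We call $h:\bar S\to\Re$ a Bregman function with zone $S$ when*

*(i) $h$ is continuous and strictly convex on $\bar S$;*

*(ii) $h$ is of class $C^1$ on $S$;*

*(iii) $D_h(u,\cdot)$ has bounded level sets for each $u\in\bar S$;*

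*(iv) $D_h(v,v^k)\to0$ whenever $v^k\in S$ and $v^k\to v$.*

For a proper convex function $\theta$ and $a\ge0$, the notation $\gamma\in\partial_a\theta(v)$ means that $v\in\operatorname{dom}\theta$ and

$$\theta(u)\ge\theta(v)+\langle\gamma,u-v\rangle-a\qquad\text{for all }u.$$

## 3 Algorithm

We state the method of [8], with slightly weaker requirements on its data.

**Algorithm — NPCPMM**

**Step 0:** Take Bregman functions $\varphi_0,\psi_0$ with zones $S_X\subseteq\Re^n$, $S_Z\subseteq\Re^m$, and constants $\mu,\nu>0$. Put

$$\varphi=\varphi_0+\frac\mu2\|\cdot\|^2,\qquad\psi=\psi_0+\frac\nu2\|\cdot\|^2 .$$

Take $(x^0,z^0,y^0)\in S_X\times S_Z\times\Re^m$. For $k=0,1,\dots$ perform Steps 1–3, using tolerances $a_k,b_k\ge0$ and step sizes $c_k$ such that

$$\inf_k c_k>0,\qquad c_k^2\left(\frac{\|A\|^2}{\mu}+\frac1\nu\right)\le1.\tag{2}$$

**Step 1:** Set

$$p^{k+1}=y^k+c_k(Ax^k-z^k).\tag{3}$$

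**Step 2:** With $f^k(x)=f(x)+\langle p^{k+1},Ax\rangle$ and $g^k(z)=g(z)-\langle p^{k+1},z\rangle$, find $x^{k+1}\in S_X$ and $z^{k+1}\in S_Z$ satisfying

$$\frac{\nabla\varphi(x^k)-\nabla\varphi(x^{k+1})}{c_k}\in\partial_{a_k}f^k(x^{k+1}),\qquad
\frac{\nabla\psi(z^k)-\nabla\psi(z^{k+1})}{c_k}\in\partial_{b_k}g^k(z^{k+1}).\tag{4}$$

**Step 3:** Set

$$y^{k+1}=y^k+c_k(Ax^{k+1}-z^{k+1}).\tag{5}$$

The step size rule in [8] is $\varepsilon<c_k<\min\{\sqrt\nu/2,\sqrt\mu/(2\|A\|)\}-\varepsilon$ for some $\varepsilon>0$, which implies (2). That paper also takes $\varphi_0$ and $\psi_0$ to be boundary coercive, to keep the solutions of the subproblems in the zones. We do not otherwise need this property. Thus every sequence generated by the algorithm of [8] is generated by the one above. As in [8], the theorem concerns any infinite sequence so generated.

## 4 Convergence Analysis

Throughout this section we make the assumptions of [8]:

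(A1) (P) has an optimal solution with a Lagrange multiplier.

(A2) $\operatorname{dom}f\subseteq\overline{S_X}$ and $\operatorname{dom}g\subseteq\overline{S_Z}$.

(A3) $\sum_k(a_k+b_k)<\infty$.

We treat the two primal blocks together, writing

$$u=(x,z),\quad F(u)=f(x)+g(z),\quad Bu=Ax-z,\quad h(u)=\varphi(x)+\psi(z),\quad D=D_h .$$

Then $L(u,y)=F(u)+\langle y,Bu\rangle$, and (4) gives $u^k\in\operatorname{dom}F$ for $k\ge1$. The function $h$ inherits (i), (ii) and (iv) with zone $S=S_X\times S_Z$. By Step 0, the Cauchy–Schwarz inequality and (2),

$$D(u,u')\ \ge\ \frac\mu2\|x-x'\|^2+\frac\nu2\|z-z'\|^2\ \ge\ \frac{c_k^2}2\|B(u-u')\|^2.\tag{6}$$

Adding a constant to $f$ does not change the iterates, so we take the optimal value of (P) to be $0$. The sets of solutions and of multipliers are then

$$U^*=\{u\mid Bu=0,\ F(u)\le0\},\qquad Y^*=\{y\mid L(u,y)\ge0\text{ for all }u\}.$$

Both are nonempty by (A1), and

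$$L(u^*,y)=0\le L(u,y^*)\qquad\text{for all }u^*\in U^*,\ y^*\in Y^*\text{ and all }u,y.\tag{7}$$

For $u\in\bar S$ and $y\in\Re^m$, define

$$E_k(u,y)=D(u,u^k)+\frac12\|y-y^k\|^2+\sum_{j\ge k}c_j(a_j+b_j).$$

The last sum is finite and tends to zero, by (A3) and $c_j\le\sqrt\nu$. By (A2), $E_k(u,y)$ is defined for every $u\in\operatorname{dom}F$.

**Lemma 1** *For all $k$, all $u\in\operatorname{dom}F$ and all $y\in\Re^m$,*

$$c_k\{L(u^{k+1},y)-L(u,p^{k+1})\}+\frac12\|p^{k+1}-y^k\|^2\ \le\ E_k(u,y)-E_{k+1}(u,y).\tag{8}$$

**Proof** Write $p=p^{k+1}$. Adding the two subgradient inequalities given by (4) and using (1), we get

$$c_k\{L(u^{k+1},p)-L(u,p)\}\le D(u,u^k)-D(u,u^{k+1})-D(u^{k+1},u^k)+c_k(a_k+b_k).$$

By (5),

$$\begin{aligned}
c_k\{L(u^{k+1},y)-L(u^{k+1},p)\}&=\langle y-p,\,y^{k+1}-y^k\rangle\\
&=\tfrac12\left\{\|y-y^k\|^2-\|y-y^{k+1}\|^2-\|p-y^k\|^2+\|p-y^{k+1}\|^2\right\}.
\end{aligned}$$

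Since $y^{k+1}-p=c_kB(u^{k+1}-u^k)$, inequality (6) gives $\frac12\|p-y^{k+1}\|^2\le D(u^{k+1},u^k)$. Adding the two displays therefore yields (8). ∎

We first deal with the primal iterates.

**Proposition 1** *For every $(\bar u,y^*)\in U^*\times Y^*$, the sequence $\{E_k(\bar u,y^*)\}$ is nonincreasing. Moreover, $\{y^k\}$ is bounded, $Bu^k\to0$, $F(u^k)\to0$, and there is $u^*\in U^*$ with $D(u^*,u^k)\to0$ and $u^k\to u^*$.*

**Proof** By (3), (7) and (8),

$$0\le c_kL(u^{k+1},y^*)+\frac{c_k^2}2\|Bu^k\|^2\le E_k(\bar u,y^*)-E_{k+1}(\bar u,y^*).$$

So the nonnegative sequence $\{E_k(\bar u,y^*)\}$ is nonincreasing and converges, and $\{(u^k,y^k)\}$ is bounded by (6). Since $\inf c_k>0$, we also obtain $L(u^k,y^*)\to0$ and $Bu^k\to0$, hence $F(u^k)\to0$. As $F$ is closed, all accumulation points of $\{u^k\}$ lie in $U^*$.

Let $r=\liminf_k\frac12\|y^*-y^k\|^2$. Choose a subsequence along which $\frac12\|y^*-y^k\|^2\to r$ and $u^k$ converges, say to $u^*\in U^*$. By (iv), $E_k(u^*,y^*)\to r$ along this subsequence, and hence, by monotonicity, along the whole sequence. Therefore

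$$\limsup_k D(u^*,u^k)\le\lim_kE_k(u^*,y^*)-\liminf_k\tfrac12\|y^*-y^k\|^2=0,$$

and $u^k\to u^*$ by (6). ∎

Next we compare the multipliers with the averages

$$q^N=\frac1{t_N}\sum_{j<N}c_jp^{j+1},\qquad\text{where }t_N=\sum_{j<N}c_j\to\infty .$$

**Proposition 2** *We have $y^N-q^N\to0$.*

**Proof** Let $u^*=\lim u^k$, fix $y^*\in Y^*$, and let $e$ be the limit of $e_k=E_k(u^*,y^*)$. We estimate the row and column sums of the triangular array

$$G_{jl}=-L(u^{l+1},p^{j+1}),\qquad0\le j\le l .$$

*Rows.* Sum (8) over the iterations $j,\dots,N-1$ with $(u,y)=(u^*,p^{j+1})$ held fixed. By (7),

$$\frac12\|y^N-p^{j+1}\|^2\le E_N(u^*,p^{j+1})\le\alpha_j+\sum_{l=j}^{N-1}c_lG_{jl},\tag{9}$$

where $\alpha_j=E_j(u^*,p^{j+1})$. Since $p^{j+1}-y^j=c_jBu^j$, Proposition 1 shows that $\alpha_j\to0$.

*Columns.* Sum (8) over the iterations $k,\dots,l$ with $(u,y)=(u^{l+1},y^*)$ held fixed. By (7),

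$$\begin{aligned}
\sum_{j=k}^lc_jG_{jl}&\le E_k(u^{l+1},y^*)-E_{l+1}(u^{l+1},y^*)\\
&=E_k(u^{l+1},y^*)-e_{l+1}+D(u^*,u^{l+1}).
\end{aligned}$$

Fix $k$ and let $l\to\infty$. The right side tends to $e_k-e$, because $D(\cdot,u^k)$ is continuous on $\bar S$. Also $G_{jl}\to0$ for each $j<k$, because $F(u^{l+1})\to0$ and $Bu^{l+1}\to0$. Hence the full column sums $\beta_l=\sum_{j=0}^lc_jG_{jl}$ satisfy $\limsup_l\beta_l\le e_k-e$. As $k$ is arbitrary, $\limsup_l\beta_l\le0$.

Now average (9) over $j<N$ with weights $c_j/t_N$. Using convexity of the squared norm and exchanging the order of summation, we obtain

$$\frac12\|y^N-q^N\|^2\le\frac1{t_N}\sum_{l<N}c_l(\alpha_l+\beta_l).$$

Since $\limsup_l(\alpha_l+\beta_l)\le0$ and $t_N\to\infty$, the upper limit of the right side is at most zero. ∎

We can now prove the main theorem of [8].

**Theorem 1** *Under (A1)–(A3), every sequence $\{(x^k,z^k,y^k)\}$ generated by the NPCPMM converges to a saddle point of $L$. That is, $\{(x^k,z^k)\}$ converges to an optimal solution of (P), and $\{y^k\}$ converges to a Lagrange multiplier.*

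**Proof** By Proposition 1, $u^k\to u^*\in U^*$ and $\{y^k\}$ has an accumulation point $y^\infty$. Let $u\in\operatorname{dom}F$ and $y^*\in Y^*$. Sum (8) over $k<N$ with $y=y^*$. By (7), and because $L(u,\cdot)$ is affine,

$$L(u,q^N)\ge-E_0(u,y^*)/t_N .$$

By Proposition 2, $y^\infty$ is also an accumulation point of $\{q^N\}$, so $L(u,y^\infty)\ge0$. Thus $y^\infty\in Y^*$. By Proposition 1, the sequence $\{E_k(u^*,y^\infty)\}$ is nonincreasing and has a subsequence tending to zero. It therefore tends to zero, and $y^k\to y^\infty$. ∎

**Remark 1** If $u^*\in S$, Proposition 2 can be skipped. In that case $D(u,u^k)$ converges for every $u\in\operatorname{dom}F$, so the right side of (8) with $y=y^*$ tends to zero. This gives $L(u,y^\infty)\ge0$ directly.

Inequality (34) of [8] is obtained by such a passage to the limit, with the differences $D(u,u^k)-D(u,u^{k+1})$ discarded, but without assuming $u^*\in S$. On the boundary these differences need not tend to zero. For example, take $n=m=1$, $A=1$, $g=0$, and $f(x)=x$ with domain $[0,\infty)$. Use $\varphi_0(x)=x\log x$, $\psi_0(z)=z^2/2$, exact steps and a constant admissible step size $c$. The only saddle point is the origin, so for $x>0$, (4), (iv) and Theorem 1 give

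$$D_\varphi(x,x^k)-D_\varphi(x,x^{k+1})=D_\varphi(0,x^k)-D_\varphi(0,x^{k+1})-cx(1+p^{k+1})\ \longrightarrow\ -cx .$$

What the argument of [8] needs is that the differences be asymptotically nonpositive along the chosen subsequence, and this is not shown there. Proposition 2 removes the need for it.

## 5 Conclusion

We have derived the convergence theorem of Kyono and Fukushima, under their assumptions and for both primal and dual iterates, from the single inequality (8). The proof does not use condition (iii) of Definition 2, and it allows the wider step size range (2). It does rely on the equality constraint and the Euclidean multiplier update, which give $Bu^k\to0$. We have not determined whether the double summation extends to methods that also use a Bregman function for the multipliers.
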